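\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\Act}{\mathcal{O}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\eff}{\mathit{eff}}
\newcommand{\exec}{\mathit{exec}}
\newcommand{\trim}{\mathit{trim}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\mv}{\mathit{move}}
\newcommand{\NS}{\mathrm{NS}}

\title{Nested Stubborn Sets: Theory and Algorithms for a Hierarchy of Partial Order Reductions in Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial order reduction (POR) shrinks the search space of a planning task by expanding only some of the applicable actions in each state. A theorem of Xu, Chen, Lu and Huang says that expanding only a stubborn set retains a permutation of every plan. This theorem, like its later refinements for stubborn sets and source sets, rests on moving one action at a time.

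We prove the same conclusion from a strictly weaker hypothesis. A set is \emph{$k$-stubborn} if, after $k$ nested case distinctions, whole segments of any plan can be rearranged so that an action of the set comes first. Stubborn sets are $1$-stubborn, and a source set of size $t$ is $t$-stubborn. At a state with finitely many plans, being $k$-stubborn for some $k$ is also necessary.

For each fixed $k$, we decide a variable-by-variable version of the condition in polynomial time and find an inclusion-minimal set that satisfies it. For all $k\ge2$ and $n\ge1$ there is a task with $2kn$ actions on which this algorithm reaches $2kn+1$ states, while every reduction by $(k-1)$-stubborn sets, source sets, or generalized strong or weak stubborn sets reaches at least $k^n$. Finally, for arbitrary tasks, the exact condition for retaining a permutation of every plan is coNEXP-complete.
\end{abstract}

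\section{Introduction}
\label{sec:intro}

Many planners search a state space that is exponentially larger than the description of the task. Even nearly perfect heuristics do not remove this difficulty~\cite{HR08}, in part because the same actions can be carried out in many orders. Partial order reduction (POR) tries to explore few of these orders.

Xu, Chen, Lu and Huang~\cite{XCLH11} adapted Valmari's stubborn sets~\cite{Val91} to planning. Their main theorem states that a stubborn set method is \emph{action-preserving}: some permutation of every plan survives the reduction. Later work introduced strong stubborn sets for planning~\cite{AWMH12,WH12}, generalized strong stubborn sets~\cite{WH14}, and generalized weak stubborn sets~\cite{SW21}. In verification, source sets~\cite{AAJS17} characterize what must be expanded to retain every execution up to swaps of independent actions.

All of these methods justify pruning by moving a single action to the front of a plan. Consider, however, a robot that must visit the leaves of a star and return to the center. The order of its round trips is irrelevant, yet no single move of a shortest plan can be relocated. This raises three questions.

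1) Is there a weaker condition for preserving actions that allows longer segments to move, and when is it necessary? The search for sufficient and necessary conditions is already posed in~\cite{XCLH11}.

2) Can a planner find sets that satisfy such a condition in polynomial time, without being told which segments to move?

3) How much can be gained over the best possible choice of stubborn sets or source sets?

Our main contribution is a hierarchy of conditions that addresses these questions. We define \emph{$k$-stubborn sets} and prove that they preserve actions in every task, with a converse at states that have finitely many plans (Theorem~\ref{thm:main}). The hierarchy contains stubborn sets and source sets (Theorems~\ref{thm:stub} and~\ref{thm:source}). A stronger form of the condition, being \emph{$k$-certified}, examines one state variable at a time. Although there are exponentially many choices at each of the $k$ case distinctions, we decide it in polynomial time for fixed $k$ (Theorem~\ref{thm:alg}).

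For each $k\ge2$, there is a family of tasks on which the polynomial-time algorithm at level $k$ is exponentially stronger than level $k-1$ and than all the methods named above. This holds even if those methods may use unlimited computation (Theorem~\ref{thm:sep}). Level two also reduces the robot's task on any tree to quadratically many states (Theorem~\ref{thm:tree}). On the negative side, no polynomial-time condition is both necessary and sufficient on all tasks, because the exact condition is coNEXP-complete (Theorem~\ref{thm:nexp}). The results are theoretical, and we report no experiments.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:theory} develops the theory. Section~\ref{sec:previous} places earlier methods in the hierarchy. Section~\ref{sec:algorithm} gives the algorithm and compares it with those methods. Section~\ref{sec:limits} proves the complexity limits. We discuss related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

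\section{Background}
\label{sec:background}

\begin{defn}
A \textbf{SAS+ task} $\Pi=(X,\Act,s_I,s_G)$ has a finite set $X$ of variables with finite domains $Dom(x)$, and a finite set $\Act$ of actions. A \textbf{state} gives a value to every variable, and $s_I$ is the initial state. The goal $s_G$ is a partial assignment, as are the precondition $\pre(a)$ and the effect $\eff(a)$ of each action $a$.
\end{defn}

An action $a$ is \textbf{applicable} in $s$ if $\pre(a)\subseteq s$. Applying it overwrites $s$ with $\eff(a)$. We write $\exec(s)$ for the set of applicable actions, $m=|\Act|$, and $\|\Pi\|$ for the size of the task, with domains listed explicitly. A \textbf{path} from $s$ is a word over $\Act$ that can be executed from $s$. It is a \textbf{plan} if it ends in a goal state, that is, a state containing $s_G$. Two partial assignments \textbf{conflict} if they give some variable different values. An \textbf{achiever} of $x=d$ is an action with $x=d$ in its effect.

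\begin{defn}
The \textbf{projection} on $x\in X$ is the following deterministic automaton on $Dom(x)\cup\{\bot\}$. An action $a$ takes $d$ to $\bot$ if $d=\bot$ or $\pre(a)$ conflicts with $x=d$. Otherwise it takes $d$ to the value of $x$ in $\eff(a)$, or to $d$ if there is none. A value $d\ne\bot$ is \textbf{accepting} if $x=d$ does not conflict with $s_G$. An \textbf{$x$-plan} from $s$ is a word that takes $s[x]$ to an accepting value.
\end{defn}

Preconditions, effects and goals treat each variable separately. Hence a word is a path exactly when it takes no $s[x]$ to $\bot$, and
\begin{equation}\label{eq:proj}
\text{a word is a plan from $s$}\iff\text{it is an $x$-plan from $s$ for every $x\in X$.}
\end{equation}

\section{Nested Stubborn Set Theory for Planning}
\label{sec:theory}

We first restate action preservation as a condition on single states. We then define the hierarchy and prove the main theorem. Last, we derive a version that can be checked on projections.

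\subsection{Action-preserving reductions}

A \textbf{reduction} chooses a set $T(s)\subseteq\Act$ at every non-goal state $s$. The \textbf{reduced graph} keeps only those edges out of $s$ whose actions are in $T(s)$. Nothing is pruned at goal states.

\begin{defn}[\cite{XCLH11}]
A reduction is \textbf{action-preserving} if every plan from every non-goal state $s$ has a permutation that is a plan from $s$ in the reduced graph.
\end{defn}

\begin{defn}
A set $T$ is \textbf{adequate} at a non-goal state $s$ if every plan from $s$ has a permutation that is a plan from $s$ and begins with an action of $T$.
\end{defn}

The next lemma isolates the induction used in~\cite[Theorem~1]{XCLH11}.

\begin{lemma}\label{lem:adequate}
A reduction is action-preserving if and only if $T(s)$ is adequate at every non-goal state $s$.
\end{lemma}

\begin{proof}
A plan from a non-goal state $s$ in the reduced graph begins with an action of $T(s)$, which gives necessity. For sufficiency, we show by induction on length that every plan from every state $s$ has a permutation that is a plan in the reduced graph. This is clear for the empty plan. A nonempty plan can be permuted into a plan $aw$ whose first edge is kept: use adequacy if $s$ is not a goal state, and change nothing if it is. Now apply the induction hypothesis to $w$ at the state reached by $a$.
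\end{proof}

\subsection{Nested stubborn sets}

Fix a non-goal state $s$. Unless stated otherwise, plans and $x$-plans start at $s$. We describe families of plans by patterns.

\begin{defn}[\textbf{Pattern}]
A \textbf{pattern} is a finite sequence of \textbf{slots}. Each slot is a single action or a \textbf{star} $A^*$ with $A\subseteq\Act$. A \textbf{match} of a pattern with $r$ slots is a tuple of words $\mathbf w=(w_1,\dots,w_r)$, where $w_i=a$ if slot $i$ is the action $a$, and $w_i\in A^*$ if slot $i$ is $A^*$. It is a \textbf{plan match} if $w_1\cdots w_r$ is a plan, and an \textbf{$x$-match} if $w_1\cdots w_r$ is an $x$-plan.
\end{defn}

A star always admits the empty word. For a permutation $\sigma$ of the slots, let $\mathbf w^\sigma=w_{\sigma(1)}\cdots w_{\sigma(r)}$. We call $\sigma$ \textbf{$T$-leading} if slot $\sigma(1)$ is a single action that belongs to $T$.

\begin{defn}[\textbf{Closed Pattern}]
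A pattern is \textbf{closed} for $T$ if it has no plan match, or if there is a $T$-leading $\sigma$ such that $\mathbf w^\sigma$ is a plan for every plan match $\mathbf w$.
\end{defn}

We refine a pattern by asking which action of a set $E$ occurs first within one of its stars. Once a star of $P$ has been selected, $P[\,\cdots]$ denotes $P$ with that star replaced by the listed slots.

\begin{defn}[\textbf{Split Tree}]
Let $A^*$ be a star of $P$, let $E\subseteq\Act$, and let $C=A\setminus E$. \textbf{Splitting} this star by $E$ produces the children
\[
P[C^*]\qquad\text{and}\qquad P[C^*,e,A^*]\quad(e\in A\cap E).
\]
The first is the \textbf{residual} child. A \textbf{split tree} is a finite tree of patterns in which the children of each inner node are produced by one split. Its \textbf{depth} is the largest number of splits on a branch.
\end{defn}

\begin{defn}[\textbf{$k$-Stubborn Set}]\label{def:kstub}
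A set $T$ is \textbf{$k$-stubborn} at $s$ if there is a split tree with root $(\Act^*)$ and depth at most $k$ whose leaves are all closed for $T$.
\end{defn}

Each node may split its own star by its own set, and each leaf may use its own permutation. A leaf has at most $2k+1$ slots, but the segments that it moves can be arbitrarily long.

\begin{theorem}\label{thm:main}
The following hold for every SAS+ task.
\begin{itemize}
\item[(a)] If at each non-goal state $s$ the set $T(s)$ is $k$-stubborn for some $k$, which may depend on $s$, then the reduction is action-preserving. More precisely, every $k$-stubborn set is adequate.
\item[(b)] If every plan from a non-goal state $s$ has length at most $\ell$, then every adequate set at $s$ is $(\ell+1)$-stubborn.
\end{itemize}
\end{theorem}

\begin{proof}
(a) A word of $A^*$ either avoids $E$ or has a first action from $E$. So the concatenation of a match of an inner node is also the concatenation of a match of one of its children. Descending from the root, we write any plan as the concatenation of a match $\mathbf w$ of some leaf. This leaf is closed and has a plan match. Hence $\mathbf w^\sigma$ is a plan for some $T$-leading $\sigma$. It is a permutation of the given plan and begins with an action of $T$. Thus $T$ is adequate, and Lemma~\ref{lem:adequate} applies.

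(b) Split the last star by $E=\Act$, and repeat in every non-residual child up to depth $\ell+1$. The leaves have one of the forms
\begin{equation}\label{eq:leaves}
(\emptyset^*,a_1,\dots,\emptyset^*,a_j,\emptyset^*)\ \ (0\le j\le\ell),
\qquad
(\emptyset^*,a_1,\dots,\emptyset^*,a_{\ell+1},\Act^*).
\end{equation}
A leaf of the second form has no plan match. A leaf of the first form has exactly one match. If this is a plan match, then $j\ge1$, and adequacy supplies the required $T$-leading permutation.
\end{proof}

\begin{cor}
A reduction by $k$-stubborn sets preserves completeness. It also preserves optimality for every cost that depends only on the multiset of actions in a plan. If every state has finitely many plans, a reduction is action-preserving if and only if each $T(s)$ is $k$-stubborn for some $k$.
\end{cor}

\subsection{Determining closure on projections}

Closure quantifies over all plans, so a planner cannot test it directly. By~\eqref{eq:proj}, however, it suffices that one permutation works in every projection. We let the projections exchange some information before testing this.

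An action $b\in A$ is \textbf{dead} in a star $A^*$ at position $i$ if, for some variable $x$, no $x$-match has $b$ in its word $w_i$. Delete all dead actions from their stars, and repeat until none is left. We call the resulting pattern $\trim(P)$.

\begin{defn}[\textbf{$k$-Certified Set}]\label{def:cert}
A pattern $P$ is \textbf{locally closed} for $T$ if one of the following holds.
\begin{itemize}
\item[C1)] For some variable $x$, the pattern $\trim(P)$ has no $x$-match.
\item[C2)] There is a $T$-leading $\sigma$ such that, for every variable $x$ and every $x$-match $\mathbf w$ of $\trim(P)$, the word $\mathbf w^\sigma$ is an $x$-plan.
\end{itemize}
A set $T$ is \textbf{$k$-certified} at $s$ if it satisfies Definition~\ref{def:kstub} with ``locally closed'' in place of ``closed''.
\end{defn}

Supersets of a $k$-certified set $T$ are $k$-certified. So is $T\cap\exec(s)$: if the leading action in C2 has a precondition on $x$ that is false in $s$, then $\mathbf w^\sigma$ is never an $x$-plan, and C1 must hold.

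Write $P\preceq P'$ if $P$ is obtained from $P'$ by replacing the sets in its stars with subsets.

\begin{lemma}\label{lem:local}
Let $P$ be a pattern with $r$ slots.
\begin{itemize}
\item[(a)] If $P$ is locally closed for $T$, it is closed for $T$.
\item[(b)] If $P\preceq P'$ and $P'$ is locally closed for $T$, then so is $P$.
\item[(c)] Local closure of $P$ can be decided in time $(r\|\Pi\|)^{O(r)}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A plan match is an $x$-match for every $x$, so it survives every round of trimming. Under C1 there is therefore no plan match. Under C2, for each plan match $\mathbf w$, the word $\mathbf w^\sigma$ is an $x$-plan for every $x$. By~\eqref{eq:proj} it is a plan.

(b) Every $x$-match of $P$ is an $x$-match of $P'$. Thus an action that is not dead in a star of $P$ is not dead in the corresponding star of $P'$. Each round of trimming preserves $\preceq$, so $\trim(P)\preceq\trim(P')$. Both C1 and C2 remain true when the sets of $x$-matches shrink.

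(c) Whether an $x$-match exists, and whether one exists with $b$ in $w_i$, are reachability questions in the product of the pattern with the projection on $x$. There are at most $rm$ deletions. Hence trimming and testing C1 take time polynomial in $r$ and $\|\Pi\|$.

For C2, fix $x$. Define $(d,d')\,R_i\,(\hat d,\hat d')$ to mean that some word allowed by slot $i$ of $\trim(P)$ takes both $d$ to $\hat d$ and $d'$ to $\hat d'$. This relation is computed by reachability in the product of two copies of the projection. The words of a match are chosen independently of one another. Therefore $\sigma$ fails for $x$ exactly when there are $d_0,\dots,d_r$ and $d'_0,\dots,d'_r$ in $Dom(x)\cup\{\bot\}$ such that $d_0=d'_0=s[x]$, the value $d_r$ is accepting, $d'_r$ is not, and
\[
(d_{\sigma(j)-1},d'_{j-1})\;R_{\sigma(j)}\;(d_{\sigma(j)},d'_j)\qquad(1\le j\le r).
\]
We enumerate the $r!$ permutations and, for each $x$, the $(|Dom(x)|+1)^{2r}$ choices of values.
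\end{proof}

\begin{theorem}\label{thm:cert}
Every $k$-certified set is $k$-stubborn, and hence adequate. If every path from a non-goal state $s$ has length at most $\ell$, then every adequate set at $s$ is $(\ell+1)$-certified.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:local}(a) and Theorem~\ref{thm:main}(a). For the second, consider the leaves~\eqref{eq:leaves}. A leaf of the second form satisfies C1, since $a_1\cdots a_{\ell+1}$ is not a path and so takes some $s[x]$ to $\bot$. By~\eqref{eq:proj}, a leaf of the first form satisfies C1 if its only match is not a plan match. Otherwise it satisfies C2, with the permutation given by adequacy.
\end{proof}

\section{Previous POR Methods in the Hierarchy}
\label{sec:previous}

We now show that Theorem~\ref{thm:main}(a) contains the correctness theorems for stubborn sets and source sets.

\subsection{Explanation of stubborn sets}

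\begin{defn}[\cite{XCLH11}]\label{def:stub}
A set $T$ is \textbf{stubborn} at $s$ if it satisfies the following.
\begin{itemize}
\item[A1)] Whenever $ua$ is a prefix of a plan, with $u\in(\Act\setminus T)^*$ and $a\in T$, the word $au$ is a path that ends in the same state as $ua$.
\item[A2)] Every plan uses an action of $T$.
\end{itemize}
\end{defn}

Planners enforce such conditions through syntactic rules. Say that $a$ \textbf{threatens} $b$ if $\eff(a)$ conflicts with $\pre(b)$ or with $\eff(b)$, and consider the following rules.
\begin{itemize}
\item[S1)] $T$ contains all achievers of some goal assignment that is false in $s$.
\item[S2)] For each inapplicable $a\in T$, the set $T$ contains all achievers of some precondition of $a$ that is false in $s$.
\item[S3)] If an applicable $a\in T$ threatens $b\notin T$, then $\pre(b)$ conflicts with a precondition $y=d$ of $a$ for which $T$ contains either all achievers of $y=d$ or all actions that set $y$ to another value.
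\end{itemize}
The usual syntactic constructions of strong stubborn sets~\cite{AWMH12} and compliant stubborn sets~\cite{SW21} use S1 and S2 and add every threatened action, so they satisfy S3 vacuously. The exception in S3 is modeled on the rule for enablers and disablers in weak stubborn sets~\cite{Val91,SW21}.

\begin{theorem}\label{thm:stub}
Every stubborn set is $1$-stubborn. Every set that satisfies S1--S3 is $1$-certified.
\end{theorem}

\begin{proof}
Let $U=\Act\setminus T$ and split the root by $T$. The leaves are $(U^*)$ and $(U^*,a,\Act^*)$ for $a\in T$. For a stubborn set, A2 says that the first has no plan match. By A1, the others are closed by exchanging their first two slots.

Now assume S1--S3. The leaf $(U^*)$ satisfies C1 by S1, and the leaf of an inapplicable $a$ satisfies C1 by S2. Let $a$ be applicable, let it threaten $b\in U$, and take $y=d$ from S3. In a $y$-match $(u,a,w)$, the variable $y$ has value $d$ both before and after $u$. The actions of $U$ either cannot leave $d$ or cannot return to it. Hence $y=d$ throughout $u$, and $b$ is dead in the first star. After trimming, $a$ threatens no action of that star.

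Let $(u,a,w)$ be an $x$-match of the trimmed leaf. If $a$ has no effect on $x$, then $au$ and $ua$ take $s[x]$ to the same value, because $a$ is applicable in $s$. If $a$ sets $x$ to $d'$, then no action of $u$ requires or sets another value of $x$, so both words take $s[x]$ to $d'$. In either case $auw$ is an $x$-plan, and C2 holds.
\end{proof}

\subsection{Explanation of source sets}

Write $a\Rightarrow b$ if, at every state from which $ba$ is a path, $ab$ is a path with the same end state. The next definition is the version for plans of the source sets of~\cite{AAJS17}, with this one-sided relation in place of independence.

\begin{defn}\label{def:source}
A set $T$ is a \textbf{source set} at $s$ if every plan can be written as $uaw$, where $a\in T$ and $a\Rightarrow b$ for each action $b$ of $u$.
\end{defn}

\begin{theorem}\label{thm:source}
Every source set $T$ is $|T|$-stubborn.
\end{theorem}

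\begin{proof}
Let $D(a)=\{a\}\cup\{b: a\not\Rightarrow b\}$. Say that $a$ \emph{leads} a word if the first action from $D(a)$ in the word exists and equals $a$. Every plan is led by some $a\in T$, as we see by taking the first occurrence of the action $a$ in Definition~\ref{def:source}.

We grow the tree so that each unfinished node ends in $\Act^*$ and carries a set $S\subseteq T$ with two properties. For $a\in S$, no slot before the last admits an action of $D(a)$. For $a\in T\setminus S$, the action $a$ leads no word matching the node. At the root, $S=T$.

If $S=\emptyset$, the node has no plan match and becomes a leaf. Otherwise split its last star by $E=\bigcup_{a\in S}D(a)$. No action of $T$ leads a word matching the residual child, so that child has no plan match. A child whose new action $e$ is in $S$ is closed by moving $e$ to the front, since $e\Rightarrow b$ for every earlier action $b$. A child with $e\notin S$ remains unfinished and receives the set $\{a\in S:e\notin D(a)\}$. This set has both properties and is smaller than $S$. Hence the depth is at most $|T|$.
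\end{proof}

\section{A POR Algorithm Based on Nested Stubborn Sets}
\label{sec:algorithm}

A star can be split in up to $2^m$ ways, so we cannot enumerate split trees, even for fixed $k$. The key observation is that a greedy choice suffices at every node. Enlarging $E$ creates more children, but each existing child becomes easier to close.

Fix $T$. Call a pattern \textbf{$j$-good} if it is the root of a split tree of depth at most $j$ whose leaves are locally closed for $T$.

\begin{lemma}\label{lem:mono}
If $P\preceq P'$ and $P'$ is $j$-good, then $P$ is $j$-good.
\end{lemma}

\begin{proof}
We use induction on $j$. If $P'$ is locally closed, which is the only possibility for $j=0$, apply Lemma~\ref{lem:local}(b). Otherwise some split of $P'$, by a set $E$, has only $(j-1)$-good children. Split the corresponding star of $P$ by $E$. Each child $Q$ of $P$ satisfies $Q\preceq Q'$ for a child $Q'$ of $P'$, and so is $(j-1)$-good.
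\end{proof}

Algorithm~\ref{alg:certify} starts from $E=A$ and removes an action from $E$ only when it has to. It maintains the complement $C=A\setminus E$.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{a task, a non-goal state $s$, a set $T$, a pattern $P$ and a depth $j$}
\Output{whether $P$ is $j$-good}
\BlankLine
\lIf{$P$ is locally closed for $T$}{\Return true}
\lIf{$j=0$}{\Return false}
\ForEach{star $A^*$ of $P$}{
  $C\leftarrow\emptyset$\;
  \While{some $e\in A\setminus C$ has $\mathrm{Certify}(P[C^*,e,A^*],j-1)=$ false}{
    $C\leftarrow C\cup\{e\}$\;
  }
  \lIf{$\mathrm{Certify}(P[C^*],j-1)$}{\Return true}
}
\Return false\;
\caption{$\mathrm{Certify}(P,j)$}\label{alg:certify}
\end{algorithm}

\begin{defn}[\textbf{Nested Stubborn Set Algorithm}]
At a non-goal state $s$, the algorithm $\NS_k$ starts from an adequate set $T=T_0\subseteq\exec(s)$. It examines the actions $a\in T_0$ in a fixed order and deletes $a$ from $T$ whenever $T\setminus\{a\}$ is $k$-certified. It then expands $T$. Unless stated otherwise, $T_0=\exec(s)$.
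\end{defn}

\begin{theorem}\label{thm:alg}
Let $k\ge1$. Whether a set is $k$-certified can be decided in time $(k\|\Pi\|)^{O(k)}$, and $\NS_k$ runs within the same bound per state. Its output is an adequate subset of $T_0$ that has no $k$-certified proper subset. For $T_0=\exec(s)$, the output is an inclusion-minimal $k$-certified set.
\end{theorem}

\begin{proof}
We show by induction on $j$ that $\mathrm{Certify}(P,j)$ returns true exactly when $P$ is $j$-good. This is clear if $j=0$ or $P$ is locally closed, so assume neither.

Suppose that the call returns true while processing $A^*$. Since the while loop has ended, $P[C^*,e,A^*]$ is $(j-1)$-good for every $e\in A\setminus C$. So is $P[C^*]$. These are the children of the split by $A\setminus C$, and hence $P$ is $j$-good.

Conversely, suppose that splitting $A^*$ by some $E$ gives only $(j-1)$-good children, and put $B=A\setminus E$. We claim that $C\subseteq B$ throughout the processing of this star. This holds initially. If $C\subseteq B$ and $e\in A\cap E$, then
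\[
P[C^*,e,A^*]\preceq P[B^*,e,A^*],
\]
so the left side is $(j-1)$-good by Lemma~\ref{lem:mono}. Thus $e$ is not added to $C$, which proves the claim. When the loop ends, $P[C^*]\preceq P[B^*]$ is $(j-1)$-good, and the call returns true.

In a run started with $((\Act^*),k)$, a pattern that is split has at most $k$ stars. Each star causes at most $m(m+1)/2+1$ recursive calls. The recursion has depth at most $k$, and every pattern has at most $2k+1$ slots. Lemma~\ref{lem:local}(c) now gives the time bound, and $\NS_k$ needs at most $m$ such runs.

The output $T$ is either $T_0$ or a $k$-certified set, so it is adequate. Suppose that $T'\subsetneq T$ is $k$-certified, and take $a\in T\setminus T'$. When $a$ was examined, the tested set contained $T'$ and was therefore $k$-certified. Then $a$ would have been deleted, a contradiction. Finally, $\Act$ satisfies S1--S3, so $\exec(s)$ is $1$-certified by Theorem~\ref{thm:stub} and the remark after Definition~\ref{def:cert}. This gives the last claim.
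\end{proof}

Thus $\NS_k$ is action-preserving. If the sets $T_0$ are supplied by any other action-preserving reduction, then $\NS_k$ produces a subgraph of that reduction's graph.

\subsection{$\NS_k$ vs.\ earlier methods}

Our lower bounds apply to two classes of methods, however their sets are computed. We use unit action costs.

A \textbf{shift} turns a plan into a plan by moving one occurrence of an action to another position. A method is \textbf{shift-based} if every plan from $s_I$ can be turned into a retained plan by a sequence of shifts. Reductions by the sets of Definitions~\ref{def:stub} and~\ref{def:source} are shift-based, because each step of the induction in Lemma~\ref{lem:adequate} then needs one shift. So are sleep sets~\cite{God96} and stratified planning~\cite{CXY09}, which swap adjacent actions.

Generalized strong and weak stubborn sets~\cite{WH14,SW21} need to retain only one optimal plan, so we treat them separately. Call a reduction \textbf{disabling-closed} if, at each solvable non-goal state $s$, the set $T(s)$ contains
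\begin{itemize}
\item the first action $a$ of some optimal plan from $s$, and
\item every first action of an optimal plan from $s$ that is inapplicable after $a$.
\end{itemize}
Both kinds of generalized stubborn sets have these properties. The first is their safety theorem. The second is an instance of their interference rule, which applies to all actions and states of optimal plans.

\begin{theorem}\label{thm:sep}
For all $k\ge2$ and $n\ge1$, there is a task with $2kn$ actions and $2kn+2$ variables on which the following hold.
\begin{itemize}
\item[(a)] $\NS_k$ reaches exactly $2kn+1$ states from $s_I$.
\item[(b)] Every reduction by $(k-1)$-stubborn sets, every shift-based method, and every disabling-closed reduction reaches at least $k^n$ states.
\end{itemize}
\end{theorem}

\begin{proof}
The variables are a counter $c\in\{0,\dots,kn\}$, a turn variable $h\in\{0,\dots,n\}$, and Boolean variables $p_{i,j}$ and $f_{i,j}$ for $1\le i\le n$ and $j\in\mathbb Z_k$. Initially $c=0$, $h=1$, all $p_{i,j}=1$ and all $f_{i,j}=0$. The goal is $c=kn$ and all $f_{i,j}=1$. The actions are as follows, with $1\le t\le kn$.
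\[
\begin{array}{c|l|l}
 & \text{precondition} & \text{effect}\\ \hline
a_{i,j} & h=i,\ p_{i,j}=1,\ f_{i,j}=0 & h=0,\ f_{i,j}=1,\ p_{i,j+1}=1,\ p_{i,l}=0\ \ (l\ne j+1)\\
g_t & h=0,\ c=t-1 & c=t,\ h=(t\bmod n)+1
\end{array}
\]
Let $E_i=\{a_{i,j}:j\in\mathbb Z_k\}$. The maximal paths from $s_I$ have the form
\[
b_1\,g_1\,b_2\,g_2\cdots b_{kn}\,g_{kn},\qquad b_t\in E_i\ \text{ for } t\equiv i \pmod n .
\]
The first action taken from $E_i$ is arbitrary, and each later one is the cyclic successor of the previous one. There are thus $k^n$ maximal paths. Each is a plan that uses every action once. After $b_n$ they are in $k^n$ different states, since the variables $p_{i,j}$ record the choices.

Call a reachable state a \emph{choice state} for $i$ if $h=i$ and no action of $E_i$ has been used. There the applicable actions are those of $E_i$. Every other reachable non-goal state has exactly one applicable action.

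(a) We show that each singleton $\{a_{i,j}\}$ is $k$-certified at a choice state for $i$. Let $U=\Act\setminus E_i$. Split the last star by $E_i$, and repeat in every non-residual child up to depth $k$. A residual leaf has fewer than $k$ action slots, and all its stars are $U^*$. It omits some $a_{i,l}$ and so has no $f_{i,l}$-match. The other leaves have the form
\[
(U^*,e_1,U^*,e_2,\dots,U^*,e_k,\Act^*),\qquad e_1,\dots,e_k\in E_i .
\]
If some $e_{t+1}=a_{i,l}$ is not the cyclic successor of $e_t$, there is no $p_{i,l}$-match.

Otherwise $e_1,\dots,e_k$ lists $E_i$ in cyclic order. Trimming empties the first star, because $h=i$ holds in the state and every action of $U$ requires another value of $h$. It also removes each $a_{i,l}$ from the last star, because of $f_{i,l}$. Let $\sigma$ rotate the $k$ action slots among their positions so that $a_{i,j}$ comes first among them, and then move the emptied first star behind $a_{i,j}$.

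All actions of $E_i$ have the same precondition and effect on each variable other than the $p_{i,l}$ and $f_{i,l}$. So C2 holds for those variables. The variables $p_{i,l}$ and $f_{i,l}$ are not mentioned in any trimmed star, and every cyclic listing of $E_i$ is an $x$-plan for each of them. So C2 holds for these variables too.

The output of $\NS_k$ at a solvable state is adequate and hence nonempty. By minimality, it is a singleton at each choice state. The reachable part of the reduced graph is therefore one path with $2kn$ actions.

(b) It suffices to show that all $k^n$ plans are retained.

Let $T$ be $(k-1)$-stubborn at a choice state for $i$, and suppose that $a_{i,j}\notin T$. Take a plan $\pi$ from this state that begins with $a_{i,j}$. As in the proof of Theorem~\ref{thm:main}(a), we can cut $\pi$ in at most $2k-2$ places and rearrange the pieces into a plan $\pi'$ that begins with an action of $T$. This is a different action of $E_i$. Hence every action of $E_i$ has different positions in $\pi$ and $\pi'$, whereas each $g_t$ that occurs has the same position in both.

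In $\pi$, each of the $k$ actions of $E_i$ is directly followed by some $g_t$, and all but the first are directly preceded by one. None of these $2k-1$ two-letter factors is a factor of $\pi'$. Each must therefore have been cut, a contradiction. So $T\supseteq E_i$ at every choice state.

Next, suppose that a shift of an action $b$ turns a plan $\pi$ from $s_I$ into a plan $\pi'$. Deleting $b$ from both gives the same word. If $b$ is some $g_t$, the two plans have the same sequence $b_1,\dots,b_{kn}$. Otherwise the common word has exactly one $g_t$ that is not directly preceded by an action $a_{i,j}$, and $b$ stands just before it in both plans. In either case $\pi=\pi'$, so a shift-based method retains every plan.

Finally, all plans from a reachable state have the same length, and the actions of $E_i$ disable one another at a choice state. A disabling-closed reduction therefore expands all of them.
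\end{proof}

For $k=2$, this shows that the hypothesis of Theorem~\ref{thm:main}(a) is strictly weaker than being a stubborn set or a source set. It also shows that a polynomial-time algorithm can turn the difference into an exponential saving.

\subsection{An example with cycles}

The gain also appears in a familiar task whose plans have unbounded length. Take a tree with root $\rho$ and $N\ge2$ vertices. Its \textbf{tour task} has a variable $\pos$ for the position of a robot and a Boolean variable $y_v$ for each vertex $v$. For adjacent $u$ and $v$, the action $\mv(u,v)$ requires $\pos=u$ and sets $\pos=v$ and $y_v=1$. Initially $\pos=\rho$ and only $y_\rho$ equals $1$. The goal is $\pos=\rho$ and all $y_v=1$.

\begin{theorem}\label{thm:tree}
On the tour task of any tree with $N$ vertices, $\NS_2$ reaches at most $N^2$ states. If the tree is a star with center $\rho$, every shift-based method and every disabling-closed reduction reaches at least $2^{N-1}$ states.
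\end{theorem}

\begin{proof}
In a reachable state, the visited vertices form a subtree that contains $\rho$ and $\pos$. Call a visited vertex \emph{open} if it has an unvisited child.

Suppose that $\pos=v$ has an unvisited child $c$, and put $a=\mv(v,c)$ and $b=\mv(c,v)$. We show that $\{a\}$ is $2$-certified. Split the root pattern by the set $E$ of moves into $c$, and let $U=\Act\setminus E$. The residual child has no $y_c$-match. For $e\in E\setminus\{a\}$, the child $(U^*,e,\Act^*)$ has no $\pos$-match, since the robot cannot get below $c$ without entering $c$. In the child for $a$, split the last star by $\{b\}$. The new residual child has no $\pos$-match, since the robot must return to $\rho$. This leaves
\[
(U^*,\,a,\,(\Act\setminus\{b\})^*,\,b,\,\Act^*).
\]
Rearrange a match $(u,a,z,b,w)$ into $azbuw$. In a $\pos$-match, both $u$ and $azb$ are closed walks at $v$, so the result is a $\pos$-plan. The order of actions is irrelevant to the Boolean variables. Thus C2 holds.

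We claim that, in every state reached by $\NS_2$, all open vertices lie on the path from $\rho$ to $\pos$. This is true initially. If $\pos$ is not open, a move visits nothing new and preserves the claim. If $\pos=v$ is open, the claim implies that the subtrees of its visited children are completely visited. Consider a plan that tours the subtrees of the unvisited children and then, if $v\ne\rho$, moves to the parent of $v$ and never returns to $v$. Any permutation of it that is a plan begins with a move to an unvisited child. Every adequate set therefore contains such a move. By minimality, $\NS_2$ expands exactly one of these moves and nothing else, which preserves the claim.

The visited set grows only when $\pos$ is open. In that case $\pos$ is the deepest open vertex, so the visited set determines the state and the move. Hence the visited sets that occur form a chain. There are at most $N$ of them, each with at most $N$ positions.

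On a star, consider the plans that visit each leaf once. Deleting one action from such a plan leaves the order of the leaves readable, so no shift changes the plan. A shift-based method thus retains them all. So does a disabling-closed reduction, because the optimal first actions at the center are the moves to unvisited leaves, and these disable one another. Every set of leaves then occurs as the set of visited leaves.
\end{proof}

\section{Complexity Results}
\label{sec:limits}

The exponent in Theorem~\ref{thm:alg} grows with $k$, and no fixed level recognizes all adequate sets. We show that both restrictions are inherent, the first under the exponential time hypothesis (ETH).

\begin{theorem}\label{thm:eth}
Assuming ETH, no algorithm decides whether a set is $k$-certified in time $F(k)\|\Pi\|^{o(k)}$, for any computable function $F$.
\end{theorem}

\begin{proof}
Given a graph and $k\ge1$, take a counter $c\in\{0,\dots,k\}$, initially $0$, and a Boolean variable $y_v$ for each vertex, initially $1$. For $1\le t\le k$, the action $(t,v)$ requires $c=t-1$ and $y_v=1$. It sets $c=t$, and it sets $y_u=0$ for $u=v$ and for all non-neighbors $u$ of $v$. The goal is $c=k$.

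Paths have length at most $k$, and a plan exists exactly when the graph has a $k$-clique. By Theorem~\ref{thm:cert}, the empty set is $(k+1)$-certified at $s_I$ exactly when there is no $k$-clique. Under ETH, $k$-clique on $n$ vertices cannot be decided in time $F(k)n^{o(k)}$~\cite{CHKX06}.
\end{proof}

\begin{theorem}\label{thm:nexp}
Given a SAS+ task, a non-goal state $s$ and a set $T$, deciding whether $T$ is adequate at $s$ is coNEXP-complete. Hardness holds even when $|\exec(s)|=2$ and $|T|=1$.
\end{theorem}

\begin{proof}
\emph{Membership.} The Parikh vector of a word lists how often each action occurs in it. The set $T$ is adequate exactly when each Parikh vector of a plan is also the Parikh vector of a plan that begins in $T$. Both sets of plans are accepted by finite automata with $2^{O(\|\Pi\|)}$ states over $m$ letters. We use three known results.
\begin{itemize}
\item The Parikh image of an automaton with $N$ states and $m$ letters can be computed in time $2^{O(m^2\log(mN))}$, as a union of linear sets with at most $m$ periods each~\cite[Theorem~4.1]{To10}.
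\item If one finite union of linear sets is not contained in another, some vector in the difference has bit length polynomial in the size of the two representations~\cite{Huy86}.
\item An integer program with $m$ variables can be solved in time $m^{O(m)}$ times a polynomial in its length~\cite{Kan87}.
\end{itemize}
To verify that $T$ is not adequate, compute both images, guess a vector of exponential bit length, and test its membership in every linear set. This takes exponential time.

\emph{Hardness.} Deciding whether a graph $H$ on $\{1,\dots,2^n\}$, given by a circuit for its adjacency relation, is $3$-colorable is NEXP-complete~\cite{PY86}. Let $p_v$ be the $v$th odd prime, which has $O(n)$ bits. In the manner of Stockmeyer and Meyer~\cite{SM73}, let an integer $q\ge1$ encode the coloring $v\mapsto(q\bmod p_v)\bmod3$. By the Chinese remainder theorem, every coloring is encoded by some $q$.

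We first build a program on Boolean registers, all initially $0$. Its instructions are ``guess $z$'' and ``$z:=\varphi(x,y)$'', where $\varphi$ is a binary Boolean function and $x,y,z$ are distinct registers. The program guesses a bit $\beta$ and then runs a fixed sequence of instructions, the \emph{body}, some number $r\ge1$ of times. The run accepts if a designated register is then $1$. For a suitable $K$ we arrange the following.
\begin{itemize}
\item[(i)] With $\beta=0$, an accepting run exists exactly when $r=Kq$ for some $q\ge1$.
\item[(ii)] With $\beta=1$, an accepting run exists exactly when $r=Kq$ for some $q\ge1$ that encodes an improper coloring.
\end{itemize}
For this, take a nondeterministic polynomial-space machine that works in epochs. In the first epoch it guesses vertices $u$ and $v$ and computes $p_u$ and $p_v$ by trial division. In each epoch $q\ge1$ it updates $q\bmod p_u$ and $q\bmod p_v$, and records whether $u$ and $v$ are adjacent and equally colored. Let $K$ be a power of two, with polynomially many bits, that exceeds the number of steps in any epoch.

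The body simulates one step of the machine, using a circuit and one guessed bit, and increments a clock modulo $K$. After finishing an epoch, the machine idles until the clock returns to zero. The body ends by setting the designated register to $1$ if the clock is zero and either $\beta=0$ or the recorded answer is yes, and to $0$ otherwise. This program can be constructed in polynomial time and satisfies (i) and (ii).

We now turn the program into a task in which the multiset of actions in a plan depends only on $r$. The registers become variables. Each instruction is replaced by a list of \emph{requests}, with request names and serving actions of its own. A variable $h$ holds the pending request, or $0$ if there is none. For each position in the resulting list there is one control action. It requires $h=0$ and the preceding value of a program counter, advances the counter, and posts its request in $h$. One more control action, which also requires $h=0$, returns the counter from the end of the body to its start. A serving action requires its request to be pending and resets $h$ to $0$.
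\begin{itemize}
\item The instruction ``guess $z$'' posts the same request twice. It is served by two actions $o_0$ and $o_1$, where $o_i$ requires a flag $f_i=0$ and sets $f_i=1$ and $z=i$. The control action for the first posting clears both flags. Both actions are then executed once, in either order, and the later one determines $z$.
\item The instruction ``$z:=\varphi(x,y)$'' posts the requests
\[
\text{flip }x,\ \ \text{write},\ \ \text{flip }y,\ \ \text{write},\ \ \text{flip }x,\ \ \text{write},\ \ \text{flip }y,\ \ \text{write}.
\]
A flip is served by two actions, one changing the register from $0$ to $1$ and one changing it from $1$ to $0$. A write is served by four actions, one for each $(i,j)\in\{0,1\}^2$, which requires $x=i$ and $y=j$ and sets $z=\varphi(i,j)$. At the four writes, the pair $(x,y)$ takes all four values, ending with its original value. So each of the eight serving actions is executed exactly once, $x$ and $y$ are restored, and $z$ receives the correct value.
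\end{itemize}
The goal requires that $h=0$, that the counter is at the end of the body, and that the designated register is $1$. Let $s$ be the state after the first control action. Its applicable actions are the actions $o_0$ and $o_1$ of ``guess $\beta$''. Let $T=\{o_0\}$.

Plans from $s$ correspond to accepting runs, and a plan begins in $T$ exactly when its run has $\beta=1$. Every pass through the body uses the same nonempty multiset of actions. Hence two plans are permutations of each other exactly when their runs have the same $r$. By (i) and (ii), $T$ is adequate exactly when every $q\ge1$ encodes an improper coloring, that is, when $H$ is not $3$-colorable.
\end{proof}

\begin{cor}
No condition decidable in polynomial time is necessary and sufficient for adequacy on all SAS+ tasks. Unless $\mathrm{PSPACE}=\mathrm{NEXP}$, the same holds for conditions decidable in polynomial space.
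\end{cor}

The first statement is unconditional, since $\mathrm{P}\ne\mathrm{NEXP}$ by the time hierarchy theorem. The second covers polynomial-time tests that may call a planner as an oracle for plan existence.

\section{Related Work}
\label{sec:related}

\subsection{Stubborn sets and their optimality}

The closest earlier conditions are A1--A2 of~\cite{XCLH11}, the operator shifting property of Sievers and Wehrle~\cite{SW21}, and source sets~\cite{AAJS17}. Valmari and Hansen~\cite{VH11} study whether stubborn sets are optimal relative to given dependency information. The idea of starting from all actions and deleting them until a minimal set remains comes from Valmari's deletion algorithm (see~\cite{VH11}). Algorithm~\ref{alg:certify} applies a fixed point of this kind at every node of a split tree.

Herbreteau, Larroze-Jardin\'e and Walukiewicz~\cite{HLW25} show that, unless $\mathrm{P}=\mathrm{NP}$, efficient stateful POR cannot come polynomially close to the smallest reduced graph. Their result concerns size under trace equivalence, whereas Theorem~\ref{thm:nexp} concerns soundness under arbitrary permutations. We do not claim that $\NS_k$ produces a smallest graph. Haase and Hofman~\cite{HH16} prove that Parikh equivalence of explicitly given regular grammars is coNEXP-complete. In our problem, both languages come from a single deterministic task, and each letter has a fixed precondition and effect.

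\subsection{Reordering longer sequences}

Moving blocks of actions is not a new idea. Block deordering~\cite{SH12} relaxes a given plan, and grains and slices~\cite{FM24,FM26} reorder a given concurrent execution. Transaction reduction~\cite{Lip75,Laa18} removes interleavings inside blocks, and Enea, Farzan and Klumpp~\cite{EFK26} study the complexity of checking that a proposed reduction is sound. In our setting the segments and their permutation are discovered at each state, for all plans from that state at once.

Generalized sleep sets~\cite{HAW15} and context-sensitive POR~\cite{AAGGS17} discard a sequence in favor of another one that reaches the same state. In the tasks of Theorem~\ref{thm:sep}, different paths from $s_I$ reach different states, so this kind of pruning has no effect there. Symmetry and dominance pruning may replace the actions of a plan by other actions. They are not action-preserving in general, and our lower bounds do not address them.

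\subsection{Patterns and projections}

Our patterns are the products used in alphabetic pattern constraints~\cite{BMT07}. Factoring a word at first occurrences is a standard device in automata theory~\cite{STV01}. Torralba and Hoffmann~\cite{TH15} justify dominance pruning one factor of a task at a time, as Definition~\ref{def:cert} does for permutations. Trimming is a form of arc consistency, related to the restriction to active operators in planning~\cite{WH14}.

\section{Conclusions and Future Work}
\label{sec:conclusion}

Stubborn sets lie in the first level of a strict hierarchy of action-preserving conditions. The hierarchy contains all source sets and is exact at states with finitely many plans. Each fixed level has a polynomial-time version that, from level two on, can be exponentially stronger than the entire preceding level. At states with infinitely many plans we prove only sufficiency, and the exact condition for arbitrary tasks is coNEXP-complete.

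Two problems remain. The polynomial in Theorem~\ref{thm:alg} has a high degree even for $k=2$, so experiments are needed to learn when the extra pruning repays its cost. Also, our segments are contiguous. A block that is interleaved with many unrelated actions may need a deep split tree, and an extension to scattered segments could avoid this.

\end{document}
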